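\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lop}{\mathcal{L}}
\DeclareMathOperator{\spn}{sp}

\title{Control policies for a two-stage queueing system with any number of servers and a limited-capacity option}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A backlog of jobs is cleared by $N$ servers, each of which accompanies its job through two exponential stages. The second stage takes place either at a station with room for all servers or at a station that serves only $C<N$ of them at once. Holding costs are linear. Lu, Lewis and Pender described the optimal routing for $N=2$ and $C=1$ when the backlog is large, except on an interval of first-stage service rates.

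We extend every statement of their main theorem to all $N$ and $C$. In particular, the unlimited station is optimal at every backlog size if it is, in expectation, no slower and no more expensive for the current job. When queueing for the limited station is faster for the current job, and the first-stage holding cost is positive, we give explicit conditions on the first-stage rate for each action to be optimal at large backlogs. For $N=C+1$ there is a single critical rate, which we compute. For $N=2$ we also settle the behavior at that rate, so no choice of rates is left undecided. For fixed $C$, fixed second-stage rates and fixed second-stage occupancy, we locate the transition up to a relative error $O(1/N)$.
\end{abstract}

\section{Introduction}

This paper concerns a service system in which a server stays with one job from start to finish. After a first stage of service, the server and its job go to one of two stations. At Station 1 the second stage starts at once. Station 2 may be faster or cheaper, but its capacity is limited, and a server who queues there cannot attend to the jobs waiting upstream. The model is due to Lu, Lewis and Pender \cite{LLP}. One of their examples is a clinic in which a nurse either treats a patient alone or waits with the patient for a remote physician.

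Their main result \cite[Theorem 3.1]{LLP} gives the optimal action at long initial queues when there are two servers and Station 2 has capacity one. It leaves two questions open. The first is whether the result holds for more servers. The authors expect that it does, but show by a three-server example that the inequality behind their proof fails. The second arises when Station 2 is occupied but is more than twice as fast as Station 1. Queueing is then optimal if the first stage is slow enough, and is not optimal if the first stage is fast enough. The rates in between are not covered.

We answer both questions. Theorem \ref{thm:main} extends all of \cite[Theorem 3.1]{LLP}, including the statements that hold at every queue length, to $N$ servers and any capacity $C<N$. It also identifies the linear rate at which the cost difference between the two actions grows with the queue. Theorem \ref{thm:critical} gives the exact critical first-stage rate when $N=C+1$, which includes the original model, and locates the transition asymptotically as $N\to\infty$. For $N\ge C+2$ we do not prove that the preferred action changes only once as the first-stage rate increases.

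Section \ref{sec:lit} discusses earlier work. Section \ref{sec:model} contains the model and the theorems, Section \ref{sec:num} evaluates the formulas on examples, and Section \ref{sec:conc} lists open problems. All proofs are in Appendix \ref{sec:app}.

\section{Literature review}\label{sec:lit}

Two-stage clearing systems with two flexible servers are analyzed in \cite{ADZ,SW}. There the control assigns servers to stages. Routing between two interacting stations is treated in \cite{Hajek}, with an arrival stream that does not depend on the state.

The closest work is \cite{LLP}. From it we take the model, the value difference $D$, the distinction between blocked and unblocked states, and the suggestion that the immediate time and cost differences should govern the multi-server case. Its authors have also studied a single-stage version \cite{LLPsingle} and a multi-server telehealth version, with attention to long queues and heuristics \cite{LLPtele}. We could not consult the texts of those two preprints, and we rely on \cite{LLP} for the status of the multi-server problem. We claim no priority for the easier cases of Theorem \ref{thm:main}, in which Station 2 has a free place or serves no faster than Station 1.

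The decision also resembles admission control, with Station 1 playing the role of rejection. Naor \cite{Naor} showed that a social planner admits a customer to an $M/M/1$ queue only if the customer would choose to join. Extensions appear in \cite{Knudsen,LS,Shone}, and Theorem \ref{thm:main} contains a statement of this type. The added difficulty here is feedback: both actions remove a server from the source of arrivals, for different lengths of time. The function $\Gamma_\ell$ below comes from this literature. For $C=1$ it is the function that determines Naor's socially optimal threshold.

Two standard tools are used as well: contraction in the span seminorm \cite{Puterman} and a formula for mean hitting times \cite{AF}.

\section{Model description and main results}\label{sec:model}

There are $N$ servers and no external arrivals. The first stage is performed at Station 0 and the second at Station 1 or Station 2. Service times are independent and exponential, with positive rates $\mu_0,\mu_1,\mu_2$. Stations 0 and 1 can hold all servers. Station 2 serves at most $C$ server-job pairs at a time, in order of arrival, where $1\le C<N$. Service is non-preemptive, and a server that completes a job immediately starts a waiting one, if any.

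A state is $(i,j,k,\ell)$, where
\begin{itemize}
\item $i$ jobs are waiting for Station 0 and $j$ are in service there, and
\item $k$ jobs are at Station 1 and $\ell$ are at Station 2, waiting or in service.
\end{itemize}
Thus $j+k+\ell\le N$, with equality if $i>0$. Cost accrues at rate $(i+j)h_0+kh_1+\ell h_2$, with $h_0,h_1,h_2\ge0$. Let $v(i,j,k,\ell)$ be the minimal expected cost of emptying the system. In a decision state, meaning one with $j\ge1$, set
\[
D(i,j,k,\ell)=v(i,j-1,k+1,\ell)-v(i,j-1,k,\ell+1).
\]
At a first-stage completion, Station 1 is optimal if $D\le0$ and Station 2 is optimal if $D\ge0$. The state is \emph{blocked} if $\ell\ge C$. Write
\[
s_\ell=\mu_2\min\{\ell,C\},\qquad t_\ell=\frac{\ell+1}{s_{\ell+1}},\qquad R=\frac{\mu_2}{\mu_1}.
\]
A job that finds $\ell$ others at Station 2 stays there for mean time $t_\ell$, which is nondecreasing in $\ell$.

It is convenient to index states by $q=i+j$ and the \emph{configuration} $x=(k,\ell)$. Let $|x|=k+\ell$, $e_1=(1,0)$, $e_2=(0,1)$, and
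\[
\Y=\{x\in\mathbb Z_+^2:|x|\le N\},\qquad \Y_D=\{x\in\Y:|x|\le N-1\}.
\]
Write $v_q(x)$ for the value, and let $D_q(x)=v_q(x+e_1)-v_q(x+e_2)$ for $x\in\Y_D$. Then $D(i,j,k,\ell)=D_{i+j-1}(k,\ell)$. With
\[
\lambda_{q,n}=\mu_0\min\{q,N-n\},\qquad \M u(x)=\min\{u(x+e_1),u(x+e_2)\},
\]
the optimality equations are $v_0(0)=0$ and
\begin{align}
qh_0+kh_1+\ell h_2={}&\lambda_{q,|x|}\,[v_q(x)-\M v_{q-1}(x)]\nonumber\\
&+k\mu_1[v_q(x)-v_q(x-e_1)]+s_\ell[v_q(x)-v_q(x-e_2)].\label{eq:opt}
\end{align}
Throughout, a term whose coefficient is zero is omitted.

Long queues are described by the \emph{saturated system}, in which the supply of jobs is infinite. Put $\Lambda_n=(N-n)\mu_0$ and consider, for $x\in\Y$,
\begin{align}
|x|={}&\Lambda_{|x|}\,[w(x)+T-\M w(x)]\nonumber\\
&+k\mu_1[w(x)-w(x-e_1)]+s_\ell[w(x)-w(x-e_2)].\label{eq:sat}
\end{align}
These are the optimality equations for minimizing the mean time $T$ that a job spends in the second stage. By Lemma \ref{lem:limit} they have a unique solution $(T,w)$ with $w(0)=0$. Define
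\[
\delta(x)=w(x+e_1)-w(x+e_2),\qquad x\in\Y_D.
\]
This quantity does not depend on the holding costs.

\subsection{Main results}

For $\ell\ge C$ and $\lambda\ge0$, let $\pi_0=1$, $\pi_m=\lambda^m/(s_1\cdots s_m)$, and
\[
\Gamma_\ell(\lambda)=\frac{\sum_{m=0}^{\ell}(\ell+1-m)\pi_m}{\sum_{m=0}^{C-1}(C-m)\pi_m},
\qquad
\kappa=\frac{1+\mu_0/\mu_2}{1+\mu_0/\mu_1}.
\]
The function $\Gamma_\ell$ increases strictly from $(\ell+1)/C$ to $\infty$ (Lemma \ref{lem:gamma}). If $R>1$, then $1/R<\kappa<1$.

\begin{theorem}\label{thm:main}
Let $1\le C<N$ and $(k,\ell)\in\Y_D$.
\begin{enumerate}
\item The following hold in every decision state $(i,j,k,\ell)$.
\begin{enumerate}
\item If $\frac1{\mu_1}\le t_\ell$ and $\frac{h_1}{\mu_1}\le h_2t_\ell$, then Station 1 is optimal.
\item If $\ell<C$, $\frac1{\mu_1}\ge t_\ell$ and $\frac{h_1}{\mu_1}\ge h_2t_\ell$, then Station 2 is optimal.
\end{enumerate}
\item Suppose $h_0>0$ and let $j=N-k-\ell$. As $i\to\infty$,
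\begin{equation}\label{eq:slope}
D(i,j,k,\ell)=\frac{ih_0}{N}\,\delta(k,\ell)+O(1),\qquad\text{where}\quad \delta(k,\ell)\le\frac1{\mu_1}-t_\ell .
\end{equation}
Hence, for all large $i$, the only optimal action is Station 1 if $\delta(k,\ell)<0$ and Station 2 if $\delta(k,\ell)>0$.
\begin{enumerate}
\item If $\ell<C$, then $\delta(k,\ell)$ has the sign of $\mu_2-\mu_1$.
\item If $\ell\ge C$ and $C\mu_2\le(\ell+1)\mu_1$, then $\delta(k,\ell)<0$.
\item Suppose $\ell\ge C$ and $C\mu_2>(\ell+1)\mu_1$.
\begin{enumerate}
\item If $\Gamma_\ell((N-1)\mu_0)<1+\kappa(R-1)$, then $\delta(k,\ell)>0$.
\item If $\Gamma_\ell(j\mu_0)>1+(R-1)/\kappa$, then $\delta(k,\ell)<0$.
\item With the other parameters fixed, $\delta(k,\ell)=0$ for only finitely many $\mu_0$.
\end{enumerate}
\end{enumerate}
\end{enumerate}
\end{theorem}

The condition in 2(c)i holds for all small $\mu_0$, and the one in 2(c)ii for all large $\mu_0$. Taking $N=2$ and $C=1$ therefore recovers each statement of \cite[Theorem 3.1]{LLP}. Table \ref{tab:summary} summarizes the result.

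\begin{table}[htbp]
\centering
\caption{Optimal station according to Theorem \ref{thm:main}, for $h_0>0$.}\label{tab:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
State & Time & $h_1/\mu_1\le h_2t_\ell$ & $h_1/\mu_1>h_2t_\ell$\\ \hline
$\ell<C$ & $1/\mu_1<t_\ell$ & 1 for all $i$ & 1 for large $i$\\
 & $1/\mu_1=t_\ell$ & 1 for all $i$ & 2 for all $i$\\
 & $1/\mu_1>t_\ell$ & 2 for large $i$ & 2 for all $i$\\ \hline
$\ell\ge C$ & $1/\mu_1\le t_\ell$ & 1 for all $i$ & 1 for large $i$\\ \cline{3-4}
 & $1/\mu_1>t_\ell$ & \multicolumn{2}{c|}{depends on $\mu_0$; see Statement 2(c)}\\ \hline
\end{tabular}
\end{table}

The factor $ih_0/N$ in \eqref{eq:slope} has a simple meaning. Holding up one of $N$ servers for a unit of time delays each of the $i$ waiting jobs by about $1/N$. The number $\delta$ compares the two actions by the second-stage time they cause, to the current job and to later ones. The current job accounts for $1/\mu_1-t_\ell$. The inequality in \eqref{eq:slope} says that the effect on later jobs never favors Station 2.

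The second theorem refines the last row of the table. For $p\in[0,1]$, let
\[
\Psi(p)=Cp^N+\sum_{m=2}^{N}\binom Nm\frac{p^{N-m+1}(1-p)^m}{1-p+(m-1)R}.
\]

\begin{theorem}\label{thm:critical}
Let $(k,\ell)\in\Y_D$, with $\ell\ge C$ and $C\mu_2>(\ell+1)\mu_1$, and let $h_0>0$.
\begin{enumerate}
\item Suppose $N=C+1$, so that $(k,\ell)=(0,C)$. The equation
\[
\Psi\Big(\frac{\mu_0}{\mu_0+\mu_2}\Big)=C-\frac NR
\]
has a unique positive root $\mu_0^*$, and $\delta(0,C)$ has the sign of $\mu_0^*-\mu_0$. Thus, for all large $i$, Station 2 is optimal if $\mu_0<\mu_0^*$ and Station 1 is optimal if $\mu_0>\mu_0^*$.
\item Suppose $N=2$ and $C=1$. Then
\begin{equation}\label{eq:mustar}
\mu_0^*=\frac{\mu_1}{2}\Big(R^2-2R-1+\sqrt{R^4-2R^3+1}\Big).
\end{equation}
At $\mu_0=\mu_0^*$, let
\[
H=(h_1-h_2)(\mu_0+\mu_2)(\mu_0+\mu_1+\mu_2)-h_0\mu_0(\mu_2-\mu_1).
\]
If $H\neq0$, then $D(i,1,0,1)$ has the sign of $H$ for all large $i$. If $H=0$, it has the sign of $D(1,1,0,1)$ for all $i\ge1$.
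\item Fix $C,k,\ell,\mu_1,\mu_2$, and let $\lambda^*$ be the positive root of $\Gamma_\ell(\lambda)=R$. There is a constant $c_0$ such that, for every $N>k+\ell$,
\[
\delta(k,\ell)>0\ \text{ if }\ \mu_0<\frac{\lambda^*}N-\frac{c_0}{N^2},\qquad
\delta(k,\ell)<0\ \text{ if }\ \mu_0>\frac{\lambda^*}N+\frac{c_0}{N^2}.
\]
\end{enumerate}
\end{theorem}

We outline the proofs. The argument in \cite{LLP} bounds $D$ by a linear function of $i$, and that bound fails for three servers. We bound separately the cost of one more job at Station 1 and the cost of one more job at Station 2. Subtracting a suitable multiple of one optimality equation from another gives recursions in which each of these increments enters the equation for the other with a negative sign. An upper bound on the first and a lower bound on the second can then be proved together by induction. For Statement 1(a) of Theorem \ref{thm:main}, the bounds come from an uncontrolled system that may have fewer than $N$ servers. For $N=C+1$, the servers move independently between blocked decisions, except while one of them is queueing. This makes the critical rate computable.

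\section{Numerical study}\label{sec:num}

The numbers in this section come from evaluating the formulas above, with $\mu_1=10$ as in \cite{LLP}.

For two servers, the proofs in \cite{LLP} give Station 2 at large $i$ when $\mu_0<\frac{\mu_1}2(R-2)(R+1)$, and Station 1 when $\mu_0$ exceeds $R$ times this value. Table \ref{tab:num} places the critical rate within that gap. For $\mu_2=28$, the computations reported in \cite{LLP} end at Station 2 for $\mu_0=0.2$, $1$ and $20$, and at Station 1 for $\mu_0=100$ and $200$. This agrees with the table.

\begin{table}[htbp]
\centering
\caption{The critical first-stage rate for $N=2$, $C=1$ and $\mu_1=10$.}\label{tab:num}
\begin{tabular}{|c|c|c|}
\hline
$\mu_2$ & Range of $\mu_0$ not covered in \cite{LLP} & $\mu_0^*$\\ \hline
25 & $[8.75,\ 21.88]$ & 16.09\\
28 & $[15.20,\ 42.56]$ & 27.74\\
30 & $[20.00,\ 60.00]$ & 36.46\\ \hline
\end{tabular}
\end{table}

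For more servers, take $C=1$, $\mu_2=28$ and $(k,\ell)=(0,1)$. Then $\Gamma_1(\lambda)=2+\lambda/28$ and $\lambda^*=22.4$. With $N=10$, Statement 2(c) of Theorem \ref{thm:main} gives Station 2 at large $i$ for $\mu_0\le1.91$ and Station 1 for $\mu_0\ge3.66$. With $N=100$ these two values become $0.219$ and $0.234$, and $\lambda^*/N=0.224$.

\section{Conclusions}\label{sec:conc}

The structure found in \cite[Theorem 3.1]{LLP} holds for any number of servers and any capacity at Station 2. For two servers and $h_0>0$, the optimal action at long queues is now known for all parameters. Two problems remain open.
\begin{enumerate}
\item \textbf{A single critical rate when $N\ge C+2$.} The finite system \eqref{eq:sat} decides the action at long queues for all but finitely many $\mu_0$, and Theorem \ref{thm:main} confines the sign changes of $\delta$ to an explicit range. We have not shown that there is only one sign change.
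\item \textbf{How long the queue must be.} We have not tried to obtain a good constant in the $O(1)$ term of \eqref{eq:slope}. A sharp one would show when the limiting action takes over.
\end{enumerate}

\appendix
\section{Appendix}\label{sec:app}

Throughout, $x=(k,\ell)$, $n=|x|$, and $\sigma_\ell=s_{\ell+1}-s_\ell$. Thus $\sigma_\ell=\mu_2$ for $\ell<C$ and $\sigma_\ell=0$ otherwise.

\subsection{Preliminaries for Theorem \ref{thm:main}}

By \eqref{eq:opt}, $v_0(x)=kh_1/\mu_1+h_2\sum_{m<\ell}t_m$. Let $u_q=v_q-v_0$, and define on $\Y_D$
\[
A_q(x)=u_q(x+e_1)-u_q(x),\qquad B_q(x)=u_q(x+e_2)-u_q(x).
\]
Then $A_0=B_0=0$ and
\begin{equation}\label{eq:DAB}
D_q(x)=\frac{h_1}{\mu_1}-h_2t_\ell+A_q(x)-B_q(x).
\end{equation}
For $q\ge1$, let $f_q=\M v_{q-1}-v_0$. When $q$ and $n\le N-1$ are clear from the context, we write
\[
c=qh_0,\qquad \lambda=\lambda_{q,n+1},\qquad\text{and, for $q\ge1$,}\quad r=\lambda_{q,n+1}/\lambda_{q,n}\in[0,1].
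\]

\begin{lemma}\label{lem:inc}
Let $x\in\Y_D$.
\begin{enumerate}
\item For $q\ge1$,
\begin{align}
(\lambda+(k+1)\mu_1+s_\ell)A_q(x)={}&(1-r)[c-s_\ell B_q(x-e_2)]+\lambda[f_q(x+e_1)-f_q(x)]\nonumber\\
&+s_\ell A_q(x-e_2)+rk\mu_1A_q(x-e_1),\label{eq:A}\\
(\lambda+k\mu_1+s_{\ell+1})B_q(x)={}&(1-r)[c-k\mu_1A_q(x-e_1)]+\lambda[f_q(x+e_2)-f_q(x)]\nonumber\\
&+k\mu_1B_q(x-e_1)+rs_\ell B_q(x-e_2).\label{eq:B}
\end{align}
For $q\ge0$,
\begin{align}
(\lambda+(k+1)\mu_1+s_\ell)D_q(x)={}&h_1-h_2+(\sigma_\ell-\mu_1)[h_2t_\ell+B_q(x)]\nonumber\\
&+k\mu_1D_q(x-e_1)+s_\ell D_q(x-e_2)\label{eq:D}\\
&+\lambda\big[\min\{D_{q-1}(x+e_1),0\}+\max\{D_{q-1}(x+e_2),0\}\big].\nonumber
\end{align}
\item Let $q\ge1$ and $n\le N-2$. If action $a$ attains $\M v_{q-1}(x)$ and action $b$ attains $\M v_{q-1}(x+e_2)$, then
\begin{equation}\label{eq:f}
f_q(x+e_1)-f_q(x)\le A_{q-1}(x+e_a),\qquad f_q(x+e_2)-f_q(x)\ge B_{q-1}(x+e_b).
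\end{equation}
\item For all $q\ge0$, $B_q(x)\ge0$ and $(k+1)\mu_1A_q(x)\le qh_0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Statement 1]
In terms of $u_q$, equation \eqref{eq:opt} at $x$ and at $x+e_1$ reads
\begin{align*}
c&=\lambda_{q,n}[u_q(x)-f_q(x)]+k\mu_1A_q(x-e_1)+s_\ell B_q(x-e_2),\\
c&=\lambda[u_q(x)+A_q(x)-f_q(x+e_1)]+(k+1)\mu_1A_q(x)+s_\ell B_q(x+e_1-e_2).
\end{align*}
Subtract $r$ times the first line from the second, so that $u_q(x)$ cancels. Since $B_q(x+e_1-e_2)=B_q(x-e_2)+A_q(x)-A_q(x-e_2)$, this gives \eqref{eq:A}. The same computation with $x+e_2$ in place of $x+e_1$ gives \eqref{eq:B}.

Subtracting \eqref{eq:opt} at $x+e_2$ from \eqref{eq:opt} at $x+e_1$ gives
\begin{align*}
h_1-h_2={}&\lambda[D_q(x)-\M v_{q-1}(x+e_1)+\M v_{q-1}(x+e_2)]\\
&+k\mu_1[D_q(x)-D_q(x-e_1)]+s_\ell[D_q(x)-D_q(x-e_2)]\\
&+\mu_1D_q(x)+(\mu_1-\sigma_\ell)[v_q(x+e_2)-v_q(x)].
\end{align*}
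The last bracket is $h_2t_\ell+B_q(x)$. With $V=v_{q-1}(x+e_1+e_2)$, the two minima are $V+\min\{D_{q-1}(x+e_1),0\}$ and $V-\max\{D_{q-1}(x+e_2),0\}$. This proves \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Statement 2]
Bound $\M v_{q-1}(x+e_1)$ from above by using action $a$, and bound $\M v_{q-1}(x)$ from above by using action $b$. This gives
\begin{align*}
f_q(x+e_1)-f_q(x)&\le v_{q-1}(x+e_a+e_1)-v_{q-1}(x+e_a)-h_1/\mu_1=A_{q-1}(x+e_a),\\
f_q(x+e_2)-f_q(x)&\ge v_{q-1}(x+e_b+e_2)-v_{q-1}(x+e_b)-h_2t_\ell\ge B_{q-1}(x+e_b).
\end{align*}
The last step uses $t_{\ell+1}\ge t_\ell$.
\end{proof}

\begin{proof}[Proof of Statement 3]
We use induction on $q$ and, for fixed $q$, on $n$. The case $q=0$ is trivial. For $q\ge1$, the inductive hypothesis gives $k\mu_1A_q(x-e_1)\le c$. Together with \eqref{eq:f}, it shows that every term on the right of \eqref{eq:B} is nonnegative. So $B_q(x)\ge0$.

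Let $\bar A=c/((k+1)\mu_1)$. By \eqref{eq:f} and the inductive hypothesis, $f_q(x+e_1)-f_q(x)$ and $A_q(x-e_2)$ are at most $\bar A$. The right side of \eqref{eq:A} is therefore at most
\[
(1-r)c+(\lambda+s_\ell)\bar A+rc=(\lambda+(k+1)\mu_1+s_\ell)\bar A.\qedhere
\]
\end{proof}

The next lemma supplies numbers that will separate $A_q$ from $B_q$.

\begin{lemma}\label{lem:ref}
Fix an integer $n_0\in[0,N-1]$ and let $d_n=\mu_1(n-n_0)^+$. There are numbers $\Omega_{q,n}\ge0$, for $q\ge0$ and $0\le n\le N-1$, with the following properties, where $\Omega_{q,-1}=0$.
\begin{enumerate}
\item $\Omega_{0,n}=0$ and $\Omega_{q,n-1}\le\Omega_{q,n}$. If $q\ge1$ and $n\le N-2$, then $\Omega_{q-1,n+1}\le\Omega_{q,n}$.
\item For $q\ge1$,
\begin{equation}\label{eq:ref}
(1-r)c\le\lambda(\Omega_{q,n}-\Omega_{q-1,n+1})+(d_n+\mu_1)\Omega_{q,n}-rd_n\Omega_{q,n-1},
\end{equation}
with equality if $n\ge n_0$.
\end{enumerate}
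\end{lemma}

\begin{proof}
Consider a system with $N'=N-n_0$ servers that sends every job to Station 1 and pays only the holding cost $h_0$. Let $\psi_q(m)$ be its expected total cost when $q$ jobs have not finished the first stage and $m$ jobs are at Station 1. Set
\[
\omega_{q,m}=\psi_q(m+1)-\psi_q(m)\quad(0\le m<N'),\qquad \Omega_{q,n}=\omega_{q,(n-n_0)^+}.
\]

\emph{Statement 1.} Clearly $\psi_0=0$. For $a=0,1$, let $Y^a(t)$ count the jobs completed by time $t$ by one server that starts at Station $a$ and never runs out of work. The process $Y^0$ is a delayed copy of $Y^1$, and $Y^1$ continues as a copy of $Y^0$ after its first completion. Hence $U^0=-Y^0(t)$ and $U^1=1-Y^1(t)$ satisfy
\begin{equation}\label{eq:st}
U^1-1\le_{\rm st}U^0\le_{\rm st}U^1 .
\end{equation}
Initially $(q+m-N')^+$ jobs are waiting. Each completed job reduces this number by one, and the servers work independently until it reaches zero. Also, each of the $q$ jobs spends mean time $1/\mu_0$ in first-stage service. Therefore
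\[
\psi_q(m)=\frac{qh_0}{\mu_0}+h_0\int_0^\infty\E\big(q-N'+S_{m,N'-m}\big)^+dt,
\]
where $S_{m,m'}$ is a sum of $m$ copies of $U^1$ and $m'$ copies of $U^0$, all independent. It follows that
\[
\omega_{q,m}=h_0\int_0^\infty\E\,\varphi_t\big(q-N'+S_{m,N'-m-1}\big)\,dt,\qquad \varphi_t(z)=\E(z+U^1)^+-\E(z+U^0)^+ .
\]
By \eqref{eq:st}, and because $z^+$ is nondecreasing and convex, $\varphi_t$ is nonnegative and nondecreasing. Also by \eqref{eq:st}, its argument increases stochastically in $q$ and in $m$, and decreases stochastically when $(q,m)$ is replaced by $(q-1,m+1)$. So $\omega_{q,m}$ is nonnegative and nondecreasing in each index, and $\omega_{q-1,m+1}\le\omega_{q,m}$. Statement 1 follows.

\emph{Statement 2.} Conditioning on the first event gives
\[
c=\lambda_{q,n_0+m}[\psi_q(m)-\psi_{q-1}(m+1)]+m\mu_1\omega_{q,m-1}.
\]
For $n=n_0+m$, subtract $r$ times this equation from the same equation at $m+1$. The result is \eqref{eq:ref} with equality.

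For $n<n_0$, the right side of \eqref{eq:ref} is $\lambda_{q,n+1}(\omega_{q,0}-\omega_{q-1,0})+\mu_1\omega_{q,0}$. This is at least the right side at $n_0$, by the monotonicity of $\omega$ and because $\lambda_{q,n+1}\ge\lambda_{q,n_0+1}$. The left side is at most the left side at $n_0$, because $1-r=\mathbf 1\{q\ge N-n\}/(N-n)$ is nondecreasing in $n$.
\end{proof}

\begin{lemma}\label{lem:limit}
Equation \eqref{eq:sat} has a unique solution with $w(0)=0$. Moreover:
\begin{enumerate}
\item $D_q(x)=qh_0\delta(x)/N+O(1)$ as $q\to\infty$.
\item If $(h_0,h_1,h_2)=(0,1,1)$, then $v_q-v_q(0)\to w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the saturated system from $x$ until the next first-stage completion. Let $Gg(x)$ be the expected integral of a function $g$ of the configuration over this period. Let $Kf(x)$ be the expected value of $f$ at the configuration that this completion finds. Then $u=Gg+Kf$ is the unique solution of the triangular system
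\[
g(x)=\Lambda_n[u(x)-f(x)]+k\mu_1[u(x)-u(x-e_1)]+s_\ell[u(x)-u(x-e_2)].
\]
Write $g_0(x)=|x|$. The choice $g(x)=\Lambda_n$, $f=0$ has the solution $u=1$, so $N\,G1=1/\mu_0+Gg_0$.

Let $\spn u=\max u-\min u$. From every $x$, the next completion finds configuration $0$ with probability at least some $\varepsilon>0$. Hence
\[
\spn(K\M u-K\M u')\le(1-\varepsilon)\spn(u-u').
\]
Equation \eqref{eq:sat} says that $w+T=Gg_0+K\M w$. The contraction principle, applied to functions modulo constants, gives existence and uniqueness.

Let $h(x)=kh_1+\ell h_2$. For $q\ge N$ we have $\lambda_{q,n}=\Lambda_n$, so \eqref{eq:opt} says that $v_q=qh_0G1+Gh+K\M v_{q-1}$. For costs $(0,1,1)$ this is the iteration of the contraction, which proves Statement 2. In general, put $b_q=qh_0/N$. Up to an additive constant,
\[
v_q-b_qw=Gh+K\M v_{q-1}-K\M(b_qw).
\]
Therefore
\[
\spn(v_q-b_qw)\le\spn(Gh)+\frac{h_0}N\spn w+(1-\varepsilon)\spn(v_{q-1}-b_{q-1}w).
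\]
So $\spn(v_q-b_qw)$ is bounded, which proves Statement 1.
\end{proof}

\begin{lemma}\label{lem:gamma}
Let $\ell\ge C$. For an arbitrary $\lambda>0$, put $W_m=\pi_0+\dots+\pi_m$, so that $\Gamma_\ell(\lambda)=\sum_{m\le\ell}W_m\big/\sum_{m<C}W_m$.
\begin{enumerate}
\item $\Gamma_\ell'(\lambda)>0$, $\Gamma_\ell(0)=(\ell+1)/C$, and $\Gamma_\ell(\lambda)\to\infty$ as $\lambda\to\infty$.
\item Given numbers $y_0,\dots,y_L$, set $y_{L+1}=y_L$ and
\[
\Lop y_m=s_{m+1}y_m-s_my_{m-1}+\lambda(y_m-y_{m+1}).
\]
Then $\sum_{m=0}^LW_m\,\Lop y_m$ is a positive multiple of $y_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ have probabilities proportional to $(\ell+1-m)\pi_m$ on $\{0,\dots,\ell\}$, and let $\phi(m)=(C-m)^+/(\ell+1-m)$. Then $1/\Gamma_\ell=\E\phi(X)$. Its derivative is $\operatorname{Cov}(X,\phi(X))/\lambda$, which is negative because $\phi$ is nonincreasing and not constant. The two limiting values follow from the definition of $\Gamma_\ell$.

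In the sum in Statement 2, the coefficient of $y_m$ for $m<L$ is $\lambda\pi_m-s_{m+1}\pi_{m+1}=0$. The coefficient of $y_L$ is $\sum_{m\le L}(s_{L+1}-s_m)\pi_m>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Statement 1 follows from Proposition \ref{prop:easy} when $\ell<C$ and from Proposition \ref{prop:blocked} when $\ell\ge C$. The expansion in \eqref{eq:slope} is Statement 1 of Lemma \ref{lem:limit}, with $q=i+j-1$. The inequality in \eqref{eq:slope} and Statements 2(a) and 2(b) follow from Proposition \ref{prop:sign}. Statement 2(c) is Proposition \ref{prop:window}.
\end{proof}

\begin{proposition}\label{prop:easy}
If $\mu_1\ge\mu_2$ and $h_1/\mu_1\le h_2/\mu_2$, then $D_q(x)\le0$ for all $q$ and all $x\in\Y_D$. If $\mu_1\le\mu_2$ and $h_1/\mu_1\ge h_2/\mu_2$, then $D_q(x)\ge0$ for all $q$ and all $x\in\Y_D$ with $\ell<C$.
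\end{proposition}

\begin{proof}
By Lemma \ref{lem:inc}, $h_2t_\ell+B_q(x)\ge h_2/\mu_2$. Under the first hypothesis, $\sigma_\ell-\mu_1\le\mu_2-\mu_1\le0$. So the first line on the right of \eqref{eq:D} is at most $h_1-\mu_1h_2/\mu_2\le0$. Induction on $q$ and then on $n$ gives $D_q\le0$.

Under the second hypothesis, and for $\ell<C$, that line is at least $h_1-\mu_1h_2/\mu_2\ge0$. The configurations $x\pm e_1$ and $x-e_2$ also have fewer than $C$ jobs at Station 2, and the term involving $x+e_2$ is nonnegative. The same induction gives $D_q(x)\ge0$.
\end{proof}

\begin{proposition}\label{prop:blocked}
Let $C\le L\le N-1$, and suppose $1/\mu_1\le t_L$ and $h_1/\mu_1\le h_2t_L$. Then $D_q(k,L)\le0$ for all $q\ge0$ and all $k\le N-1-L$.
\end{proposition}

\begin{proof}
The hypotheses persist when $L$ increases. By downward induction on $L$, we may assume the conclusion for $L+1$ whenever $L\le N-2$.

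The first hypothesis says that $CR\le L+1$. Apply Lemma \ref{lem:ref} with $n_0=L+1-\lceil CR\rceil\in[0,L]$, so that $d_L<C\mu_2\le d_{L+1}$. Let $\theta_\ell=\min\{1,d_{\ell+1}/s_{\ell+1}\}$. The ratio $d_\ell/s_\ell=(d_\ell/\ell)\,t_{\ell-1}$ is nondecreasing in $\ell\ge1$. Hence $\theta_\ell$ is nondecreasing, $\theta_L=1$, and
\[
s_\ell\theta_{\ell-1}=d_\ell\le s_\ell\qquad(1\le\ell\le L).
\]
We claim that, for all $q$ and all $x\in\Y_D$ with $\ell\le L$,
\begin{equation}\label{eq:claim}
A_q(x)\le\Omega_{q,n},\qquad B_q(x)\ge\theta_\ell\,\Omega_{q,n}.
\end{equation}
At $\ell=L$ the claim gives $A_q\le B_q$, and then $D_q\le0$ by \eqref{eq:DAB}.

We prove \eqref{eq:claim} by induction on $q$ and then on $n$. It is trivial for $q=0$. For $q\ge1$, write $\Omega=\Omega_{q,n}$, $\Omega^-=\Omega_{q,n-1}$ and $F=\Omega_{q-1,n+1}$. If $n=N-1$, then $\lambda=0$ and the terms containing $F$ are absent. If $n\le N-2$, we have
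\begin{equation}\label{eq:fF}
f_q(x+e_1)-f_q(x)\le F,\qquad f_q(x+e_2)-f_q(x)\ge\theta_\ell F .
\end{equation}
For $\ell<L$ this follows from \eqref{eq:f}, the claim at $q-1$, and the monotonicity of $\theta$. For $\ell=L$, the claim at $q-1$ gives $D_{q-1}(x)\le0$, and the downward induction gives $D_{q-1}(x+e_2)\le0$. So we may take $a=b=1$ in \eqref{eq:f}, and \eqref{eq:fF} follows again.

\emph{The bound on $A_q$.} Let $\tilde d=k\mu_1+d_\ell$. Then $\tilde d\ge d_n$, with equality if $\ell\ge n_0$. Insert the inductive hypothesis and \eqref{eq:fF} into \eqref{eq:A}:
\begin{align*}
&(\lambda+(k+1)\mu_1+s_\ell)(A_q(x)-\Omega)\\
&\quad\le(1-r)(c-d_\ell\Omega^-)-\lambda(\Omega-F)-s_\ell(\Omega-\Omega^-)+rk\mu_1\Omega^--(k+1)\mu_1\Omega\\
&\quad\le(1-r)c-\lambda(\Omega-F)-(\tilde d+\mu_1)\Omega+r\tilde d\,\Omega^-\\
&\quad\le-(\tilde d-d_n)(\Omega-r\Omega^-)\le0 .
\end{align*}
The second inequality uses $s_\ell\ge d_\ell$ and $\Omega\ge\Omega^-$. The third is \eqref{eq:ref}.

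\emph{The bound on $B_q$.} If $\ell<n_0$, then $\theta_\ell=0$ and Statement 3 of Lemma \ref{lem:inc} applies. If $\ell\ge n_0$, then $\tilde d=d_n$ and $s_{\ell+1}\theta_\ell\le d_\ell+\mu_1$. By \eqref{eq:B},
\begin{align*}
&(\lambda+k\mu_1+s_{\ell+1})(B_q(x)-\theta_\ell\Omega)\\
&\quad\ge(1-r)(c-k\mu_1\Omega^-)-\theta_\ell\big[\lambda(\Omega-F)+k\mu_1(\Omega-\Omega^-)\big]+rd_\ell\Omega^--(d_\ell+\mu_1)\Omega\\
&\quad\ge(1-r)c-\lambda(\Omega-F)-(d_n+\mu_1)\Omega+rd_n\Omega^-=0 .
\end{align*}
The second inequality replaces $\theta_\ell$ by $1$, which is allowed because the square bracket is nonnegative by Lemma \ref{lem:ref}. The final equality is the case $n\ge n_0$ of \eqref{eq:ref}.
\end{proof}

From now on, let $\alpha(x)=w(x+e_1)-w(x)$ and $\beta(x)=w(x+e_2)-w(x)$, so that $\delta=\alpha-\beta$.

\begin{proposition}\label{prop:sign}
Let $x\in\Y_D$.
\begin{enumerate}
\item $\alpha(x)\le1/\mu_1$ and $\beta(x)\ge t_\ell$.
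\item If $\ell<C$, then $\delta(x)$ has the sign of $\mu_2-\mu_1$.
\item If $\mu_1<\mu_2$, then $T\ge1/\mu_2$ and $\alpha(x)\ge\kappa/\mu_1$.
\item If $\ell\ge C$ and $1/\mu_1\le t_\ell$, then $\delta(x)<0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $w$ does not depend on the costs, we may take $(h_0,h_1,h_2)=(0,1,1)$. By Lemma \ref{lem:limit}, as $q\to\infty$,
\[
A_q\to A:=\alpha-1/\mu_1,\qquad B_q\to B:=\beta-t_\ell,\qquad D_q\to\delta,
\]
and the increments of $f_q$ converge to those of $f=\M w-v_0$. Equations \eqref{eq:A}--\eqref{eq:D} hold in the limit, with $c=0$, $\lambda=\Lambda_{n+1}$ and $1-r=1/(N-n)$.

\emph{Statement 1.} This is the limit of Statement 3 of Lemma \ref{lem:inc}, namely $A\le0\le B$.

\emph{Statement 2.} Statement 1 gives $\delta(x)\le1/\mu_1-1/\mu_2$. If $\mu_1\le\mu_2$, Proposition \ref{prop:easy} gives $\delta\ge0$ on $\{\ell<C\}$. If $\mu_1<\mu_2$, the right side of the limit of \eqref{eq:D} is then at least $(\mu_2-\mu_1)\beta(x)>0$.

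\emph{Statement 3.} Equation \eqref{eq:sat} at $0$, with $\delta(0)>0$, gives $T=\beta(0)\ge1/\mu_2$. Subtracting \eqref{eq:sat} at $x$ from \eqref{eq:sat} at $x+e_1$ gives
\begin{align*}
1+\mu_0T={}&\mu_1\alpha(x)+\mu_0\min\{\alpha(x),\beta(x)\}+\Lambda_{n+1}[\alpha(x)-\M w(x+e_1)+\M w(x)]\\
&+k\mu_1[\alpha(x)-\alpha(x-e_1)]+s_\ell[\alpha(x)-\alpha(x-e_2)].
\end{align*}
Let $x$ minimize $\alpha$ over $\Y_D$. Since $\M w(x+e_1)-\M w(x)\ge\min_a\alpha(x+e_a)$, all three square brackets are nonpositive. Hence $(\mu_0+\mu_1)\min\alpha\ge1+\mu_0/\mu_2$, as claimed.

\emph{Statement 4.} By Statement 1 we may assume $1/\mu_1=t_\ell$, and then $\mu_1<\mu_2$. It suffices to show $A(x)<0$. By \eqref{eq:f} and Statement 3 of Lemma \ref{lem:inc}, every term on the right of the limit of \eqref{eq:A} is nonpositive, and every term on the right of the limit of \eqref{eq:B} is nonnegative.

Let $y=(k,C-1)$, so that $|y|\le N-2$. Since $\delta(y)>0$,
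\[
f(y+e_2)-f(y)=\min\{\alpha(k,C),\beta(k,C)\}-1/\mu_2 .
\]
This is positive, because $\alpha\ge\kappa/\mu_1>1/\mu_2$ and $\beta(k,C)\ge t_C>1/\mu_2$. So \eqref{eq:B} gives $B(y)>0$. Since $r<1$, \eqref{eq:A} gives $A(k,C)<0$. The term $s_\ell A(x-e_2)$ in \eqref{eq:A} then gives $A(k,m)<0$ for $m=C+1,\dots,\ell$ in turn.
\end{proof}

\begin{proposition}\label{prop:window}
Let $(k,\ell)\in\Y_D$ with $\ell\ge C$ and $1/\mu_1>t_\ell$, and let $j=N-k-\ell$.
\begin{enumerate}
\item If $\delta(k,\ell)\le0$, then $\Gamma_\ell((N-1)\mu_0)\ge1+\kappa(R-1)$.
\item If $\delta(k,\ell)\ge0$, then $\Gamma_\ell(j\mu_0)\le1+(R-1)/\kappa$.
\item $\delta(k,\ell)=0$ for only finitely many $\mu_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Here $R>1$. Substituting $\beta=\alpha-\delta$ into the limit of \eqref{eq:D} gives, for $(k',m)\in\Y_D$,
\begin{align}
s_{m+1}\delta(k',m)={}&(\sigma_m-\mu_1)\alpha(k',m)+s_m\delta(k',m-1)+k'\mu_1\big[\delta(k'-1,m)-\delta(k',m)\big]\nonumber\\
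&+\Lambda_{k'+m+1}\big[\min\{\delta(k'+1,m),0\}+\max\{\delta(k',m+1),0\}-\delta(k',m)\big].\label{eq:delta}
\end{align}
By Proposition \ref{prop:sign}, the first term on the right lies in $[g_m^-,g_m^+]$, where
\[
[g_m^-,g_m^+]=[\kappa(R-1),\,R-1]\ \text{ for }m<C,\qquad [g_m^-,g_m^+]=[-1,-\kappa]\ \text{ for }m\ge C .
\]

\emph{Statement 1.} Let $L$ be the least $m$ such that $\delta(k',m)\le0$ for some $k'$. Then $C\le L\le\ell$. We use Lemma \ref{lem:gamma} with $\lambda=(N-1)\mu_0$ and
\[
y_m=\min\{\delta(k',m'):(k',m')\in\Y_D,\ m'\le m\},\qquad 0\le m\le L .
\]
This sequence is nonincreasing and $y_L\le0$. We show by induction on $m$ that $\Lop y_m\ge g_m^-$.

\textbf{Case 1:} $y_m=\delta(k',m)$ for some $k'$. The first square bracket in \eqref{eq:delta} is nonnegative. The second is at least $y_{m+1}-y_m$. Indeed, for $m<L$ its minimum is $0$ and its maximum is at least $y_{m+1}$, while for $m=L$ its minimum is at least $y_L$ and its maximum is at least $0$. Since $\Lambda_{k'+m+1}\le\lambda$, $y_{m+1}\le y_m$ and $\delta(k',m-1)\ge y_{m-1}$, we get $\Lop y_m\ge g_m^-$.

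\textbf{Case 2:} otherwise. Then $m\ge1$ and $y_m=y_{m-1}$, so $\Lop y_m\ge\sigma_my_m$. For $m\ge C$ this bound is $0$, which exceeds $g_m^-$. For $m<C$, the inductive hypothesis gives $g_m^-=g_{m-1}^-\le\Lop y_{m-1}\le\mu_2y_{m-1}=\sigma_my_m$.

Lemma \ref{lem:gamma} now gives $0\ge\sum_{m\le L}W_mg_m^-\ge\sum_{m\le\ell}W_mg_m^-$. Dividing by $\sum_{m<C}W_m$ proves Statement 1.

\emph{Statement 2.} We use Lemma \ref{lem:gamma} with $L=\ell$, $\lambda=j\mu_0$ and
\[
y_m=\max\{\delta(k',m'):(k',m')\in\Y_D,\ k'\le k,\ m'\ge m\},\qquad0\le m\le\ell .
\]
This sequence is nonincreasing and nonnegative. We show that $\Lop y_m\le g_m^+$. Let $(k',m')$ attain $y_m$. Both square brackets in \eqref{eq:delta} at $(k',m')$ are nonpositive.

\textbf{Case 1:} $m'=m$. If $m<\ell$, the second bracket is at most $y_{m+1}-y_m\le0$, and $\Lambda_{k'+m+1}\ge\lambda$. If $m=\ell$, then $y_{m+1}-y_m=0$. In both situations \eqref{eq:delta}, with $\delta(k',m-1)\le y_{m-1}$, gives $\Lop y_m\le g_m^+$.

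\textbf{Case 2:} $m'>m$. Now $\delta(k',m'-1)\le y_m$, so \eqref{eq:delta} gives $0\le\sigma_{m'}y_m\le g_{m'}^+$. This forces $m<m'<C$ and $\mu_2y_m\le R-1$. Since $y_{m+1}=y_m$, we get $\Lop y_m\le\mu_2y_m\le g_m^+$.

Lemma \ref{lem:gamma} gives $0\le\sum_{m\le\ell}W_mg_m^+$, which is Statement 2.

\emph{Statement 3.} For a rule $a:\Y_D\to\{1,2\}$, replace $\M w(x)$ by $w(x+e_{a(x)})$ in \eqref{eq:sat}, and divide the equation at $x=0$ by $N\mu_0$. The result is a square linear system for $T$ and $(w(x))_{x\ne0}$, with coefficients polynomial in $\mu_0$. At $\mu_0=0$ it can be solved recursively, and its unique solution has $w(x)=k/\mu_1+\sum_{m<\ell}t_m$.

So the determinant has finitely many zeros. Away from them, the value of $\delta(k,\ell)$ computed from this system is a rational function of $\mu_0$. This function equals $1/\mu_1-t_\ell\neq0$ at $\mu_0=0$, so it also has finitely many zeros. For each $\mu_0>0$, the solution of \eqref{eq:sat} solves one of these finitely many linear systems. Statement 3 follows.
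\end{proof}

\subsection{Preliminaries for Theorem \ref{thm:critical}}

Let $N=C+1$ and $\mu_1<\mu_2$. Run the saturated system under a rule that attains the minimum in \eqref{eq:sat}. The only configuration in $\Y_D$ with $\ell\ge C$ is $(0,C)$, and by Proposition \ref{prop:sign} the rule chooses Station 2 in all others. For $a=1,2$, let $\tau_a$ be the mean time from $x_a=(0,C)+e_a$ until a first-stage completion next finds configuration $(0,C)$. Put $\nu=\mu_0+\mu_2$, $p=\mu_0/\nu$ and $\bar p=1-p$.

\begin{lemma}\label{lem:cycle}
In this setting:
\begin{enumerate}
\item $\delta(0,C)$ has the sign of $C(R-1)\tau_2-\tau_1$.
\item $N\mu_2p^N\tau_2=1+p^N/C$ and $N\mu_1p^N\tau_1=p^N+(1-p^N)/R+\Psi(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Statement 1]
Let $Q$ be the generator of the configuration process, and recall that $g_0(x)=|x|$. Equation \eqref{eq:sat} says that $Qw=\Lambda_nT-n$. Also $Qg_0=\Lambda_n-n\mu_2+\rho$, where
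\[
\rho(x)=k(\mu_2-\mu_1)+\mu_2\mathbf 1\{\ell=N\}.
\]
Let $b=(1+\mu_0T)/\nu>0$ and $z=w-bg_0$. Since $1-b\mu_2=\mu_0(b-T)$, we get $Qz=\eta-b\rho$ with the constant $\eta=N(b\mu_2-1)$.

Consider the period that defines $\tau_a$. From $x_1$, one job stays at Station 1 for mean time $1/\mu_1$ and no server queues. So the expected integral of $\rho$ is $I_1=R-1$. From $x_2$, one server queues for mean time $1/(C\mu_2)$ and Station 1 is not used. So the expected integral is $I_2=1/C$. Dynkin's formula gives
\[
z(x_a)-\min\{z(x_1),z(x_2)\}=bI_a-\eta\tau_a,\qquad a=1,2.
\]
Since $z(x_1)-z(x_2)=\delta(0,C)$, eliminating $\eta$ gives
\[
\frac{\max\{\delta(0,C),0\}}{\tau_1}+\frac{\min\{\delta(0,C),0\}}{\tau_2}=b\Big(\frac{R-1}{\tau_1}-\frac1{C\tau_2}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Statement 2]
Call a server \emph{on} when it is at Station 2 and \emph{off} when it is at Station 0. Once no server is queueing or at Station 1, the servers behave as $N$ independent two-state chains until the period ends. It ends when all $N$ chains are on.

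For a finite irreducible chain with transition function $P_t$ and stationary law $P_\infty$, the mean time to reach $y$ from $y'$ is
\[
\frac1{P_\infty(y)}\int_0^\infty[P_t(y,y)-P_t(y',y)]\,dt
\]
\cite[Chapter 2]{AF}. Indeed, this function of $y'$ vanishes at $y$, and the generator maps it to $-1$ elsewhere. We take $y$ to be the all-on state, so $P_\infty(y)=p^N$. With $\zeta=e^{-\nu t}$, a chain is on at time $t$ with probability $p+\bar p\zeta$ if it starts on, and $p(1-\zeta)$ if it starts off.

From $x_2$, after mean time $1/(C\mu_2)$ exactly one server is off. Hence
\[
p^N\tau_2=\frac{p^N}{C\mu_2}+\int_0^\infty\zeta(p+\bar p\zeta)^C\,dt=\frac{p^N}{C\mu_2}+\frac{1-p^N}{N\mu_2},
\]
which is the first formula.

From $x_1$, the server at Station 1 becomes off after an exponential time $S$ of rate $\mu_1$. Meanwhile the other $C$ servers start on and move independently. With $\xi=e^{-\nu S}$,
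\begin{align*}
p^N\tau_1&=\frac{p^N}{\mu_1}+\int_0^\infty\big[(p+\bar p\zeta)^N-p(1-\zeta)\,\E(p+\bar p\zeta\xi)^C\big]dt\\
&=\frac{p^N}{\mu_1}+\frac{1-p^N}{N\mu_2}+p\int_0^\infty(1-\zeta)\big[(p+\bar p\zeta)^C-\E(p+\bar p\zeta\xi)^C\big]dt .
\end{align*}
For $m\ge1$ we have $1-\E\xi^m=m\nu/(\mu_1+m\nu)$ and $\int_0^\infty(1-\zeta)\zeta^mdt=1/(\nu m(m+1))$. By the binomial theorem, the last term equals
\[
\sum_{m=1}^C\binom Cm\frac{p^{N-m}\bar p^{\,m}}{(m+1)(\mu_1+m\nu)}
=\frac1{N\mu_1}\sum_{m=1}^C\binom N{m+1}\frac{p^{N-m}\bar p^{\,m+1}}{\bar p+mR}
=\frac{\Psi(p)-Cp^N}{N\mu_1}.
\]
This gives the second formula.
\end{proof}

\subsection{Proof of Theorem \ref{thm:critical}}

\begin{proof}[Proof of Statement 1]
By Lemma \ref{lem:cycle}, $\delta(0,C)$ has the sign of
\[
N\mu_1p^N[C(R-1)\tau_2-\tau_1]=C-\frac NR-\Psi(p).
\]
We have $\Psi(0)=0$ and $\Psi(1)=C$, and $0<C-N/R<C$ by hypothesis. Since $p$ increases from $0$ to $1$ with $\mu_0$, it remains to show that $\Psi'>0$ on $(0,1)$.

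Write $\Psi(p)=\E\chi_p(X)$, where $X$ is binomial with parameters $(N,\bar p)$ and
\[
\chi_p(0)=C,\qquad\chi_p(1)=0,\qquad\chi_p(m)=\frac p{\bar p+(m-1)R}\quad(m\ge2).
\]
Each $\chi_p(m)$ is nondecreasing in $p$, and $\chi_p(m)\ge\chi_p(m+1)$ for $m\ge2$. Let $X'$ be binomial with parameters $(C,\bar p)$. Differentiating, and keeping only the terms $X'=0$ and $X'=1$, gives
\[
\Psi'(p)\ge N\,\E[\chi_p(X')-\chi_p(X'+1)]\ge NCp^C\Big(1-\frac{\bar p}{\bar p+R}\Big)>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Statement 2]
For $N=2$,
\[
1-\Psi(p)=\frac{\mu_2(2\mu_0+\mu_1+\mu_2)}{(\mu_0+\mu_2)(\mu_0+\mu_1+\mu_2)}.
\]
Let $\Delta=\frac1{\mu_0+\mu_1}-\frac1{\mu_0+\mu_2}>0$. The equation $1-\Psi(p)=2/R$ rearranges to
\begin{equation}\label{eq:crit}
\Delta\,(2\mu_0+\mu_2)=2/R .
\end{equation}
With $y=\mu_0/\mu_1$, this is $2y^2-2(R^2-2R-1)y-R(R-2)(R+1)=0$. Its positive root gives \eqref{eq:mustar}.

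Now let $\mu_0=\mu_0^*$ and $z_i=D(i,1,0,1)$. Consider $i\ge1$ such that Station 2 is optimal in $(i-1,2,0,0)$ and in $(i,1,1,0)$. By Theorem \ref{thm:main}, all large $i$ qualify. Let $V=v(i-1,2,0,0)$. The optimality equations give
\[
V=\frac{(i+1)h_0}{2\mu_0}+v(i-1,1,0,1),\qquad v(i,0,0,2)=\frac{ih_0+2h_2}{\mu_2}+v(i-1,1,0,1).
\]
With $E_i=(i+1)h_0/2+\mu_0(ih_0+2h_2)/\mu_2$, they therefore also give
\begin{align*}
(\mu_0+\mu_1)[v(i,1,1,0)-V]&=E_i+h_1+\mu_0z_i,\\
(\mu_0+\mu_2)[v(i,1,0,1)-V]&=E_i+h_2+\mu_0\min\{z_i,0\}.
\end{align*}
The equations at $(i+1,0,1,1)$ and $(i+1,0,0,2)$ give
\[
(\mu_1+\mu_2)z_{i+1}=h_1-h_2-\frac{(i+1)h_0+2h_2}{R}+\mu_2[v(i,1,1,0)-v(i,1,0,1)].
\]
Substitute the previous two equations into this one. By \eqref{eq:crit}, the terms proportional to $i+1$ cancel, leaving
\begin{equation}\label{eq:rec}
(\mu_1+\mu_2)z_{i+1}=\frac H{(\mu_0+\mu_1)(\mu_0+\mu_2)}+\frac{\mu_0\mu_2}{\mu_0+\mu_1}\max\{z_i,0\}+\mu_0\mu_2\Delta\min\{z_i,0\}.
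\end{equation}
Both slopes on the right lie in $(0,\mu_2)$. So $z_i\mapsto z_{i+1}$ is a strictly increasing contraction, and its fixed point has the sign of $H$. This settles the case $H\ne0$.

If $H=0$, then $h_1>h_2$, and so $h_1/\mu_1>h_2/\mu_2$. By Statement 1(b) of Theorem \ref{thm:main}, \eqref{eq:rec} then holds for every $i\ge1$, and it preserves the sign of $z_i$.
\end{proof}

\begin{proof}[Proof of Statement 3]
Let $\bar\lambda>\lambda^*$ solve $\Gamma_\ell(\bar\lambda)=1+R(R-1)$. By Lemma \ref{lem:gamma}, there is $\gamma>0$ such that $|\Gamma_\ell(\lambda)-R|\ge\gamma|\lambda-\lambda^*|$ on $[0,\bar\lambda]$. None of these constants depends on $N$ or $\mu_0$. We apply Proposition \ref{prop:window}, using
\[
\kappa\ge1-\mu_0/\mu_1,\qquad 1/\kappa\le\min\{R,\,1+\mu_0/\mu_1\}.
\]

Suppose $\delta(k,\ell)\le0$ and $N\mu_0<\lambda^*$. Then $\Gamma_\ell(N\mu_0)\ge R-(R-1)\mu_0/\mu_1$. Hence
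\[
\lambda^*-N\mu_0\le\frac{(R-1)\mu_0}{\gamma\mu_1}\le\frac{(R-1)\lambda^*}{\gamma\mu_1N}.
\]

Suppose $\delta(k,\ell)\ge0$, and let $j=N-k-\ell$. Then $j\mu_0\le\bar\lambda$ and $\Gamma_\ell(j\mu_0)\le R+(R-1)\mu_0/\mu_1$. Since $j\ge N/(k+\ell+1)$,
\[
N\mu_0-\lambda^*\le\Big(k+\ell+\frac{R-1}{\gamma\mu_1}\Big)\mu_0\le\Big(k+\ell+\frac{R-1}{\gamma\mu_1}\Big)\frac{(k+\ell+1)\bar\lambda}{N}.
\]
Both bounds have the form of a constant divided by $N$. Take $c_0$ to be the larger constant.
\end{proof}

\begin{thebibliography}{99}

\bibitem{LLP} S. Lu, M. E. Lewis and J. Pender. Control policies for a two-stage queueing system with parallel and single server options. arXiv:2601.13576, 2026.

\bibitem{ADZ} H.-S. Ahn, I. Duenyas and R. Q. Zhang. Optimal stochastic scheduling of a two-stage tandem queue with parallel servers. \emph{Advances in Applied Probability}, 31:1095--1117, 1999.

\bibitem{SW} K. Schiefermayr and J. Weichbold. A complete solution for the optimal stochastic scheduling of a two-stage tandem queue with two flexible servers. \emph{Journal of Applied Probability}, 42:778--796, 2005.

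\bibitem{Hajek} B. Hajek. Optimal control of two interacting service stations. \emph{IEEE Transactions on Automatic Control}, 29:491--499, 1984.

\bibitem{LLPsingle} S. Lu, M. E. Lewis and J. Pender. Balancing independent and collaborative service. Preprint, 2026.

\bibitem{LLPtele} S. Lu, M. E. Lewis and J. Pender. Telehealth control policies: bridging the gap between patients and doctors. Preprint.

\bibitem{Naor} P. Naor. The regulation of queue size by levying tolls. \emph{Econometrica}, 37:15--24, 1969.

\bibitem{Knudsen} N. C. Knudsen. Individual and social optimization in a multiserver queue with a general cost-benefit structure. \emph{Econometrica}, 40:515--528, 1972.

\bibitem{LS} S. A. Lippman and S. Stidham. Individual versus social optimization in exponential congestion systems. \emph{Operations Research}, 25:233--247, 1977.

\bibitem{Shone} R. Shone, V. A. Knight, P. R. Harper, J. E. Williams and J. Minty. Containment of socially optimal policies in multiple-facility Markovian queueing systems. \emph{Journal of the Operational Research Society}, 67, 2016. doi:10.1057/jors.2015.98.

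\bibitem{Puterman} M. L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem{AF} D. Aldous and J. A. Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph, 2002.

\end{thebibliography}
\end{document}
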